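# Sensor Placement with the Squared Exponential Kernel: Greedy Coverage Is Optimal from Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** GreedyCover selects sensing locations that keep the predictive variance of a Gaussian process (GP) below a target. It is a $(1-1/e)$-approximation under a fixed budget. For full coverage it is a $(1+\ln\Delta)$-approximation, where one sensor covers at most $\Delta$ of the $N$ evaluation points. Jakkala et al. recently proved matching hardness by writing a Set Cover instance into a purpose-built non-stationary kernel. We show that both barriers persist for the ordinary squared exponential kernel in $\mathbb R^3$, with all hyperparameters fixed in advance. Beating $1-1/e$ is NP-hard, and a ratio of $\ln\Delta-2\ln\ln\Delta-O(1)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In terms of $N$, the lower bound is $\Omega(\log N/\log\log N)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Dimension three is the threshold, since approximation schemes exist in the plane. The results extend to the exact posterior variance when the target is part of the input. They also apply to covering points by unit balls in $\mathbb R^3$ or by rectangles in the plane, where to our knowledge only APX-hardness was known.

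## I. Introduction

### Motivation: Certified Sensing

A robot that surveys a body of water or air should be able to certify its map. Under a GP model, a natural certificate is a bound on the predictive variance at every point of interest. GreedyCover [1] obtains one by recording which points each candidate location certifies on its own, and then solving the resulting covering problem greedily.

### Shortcomings of Instance-Specific Kernels

Jakkala et al. [2] proved that this algorithm is optimal over general non-stationary kernels. Their reduction places the locations arbitrarily and stores the whole Set Cover instance in the kernel. Practitioners, however, usually choose a kernel with a few parameters. Coverage regions are then geometric, and geometric covering problems often admit much better approximations.

### Research Gap: Hardness for a Standard Kernel

The result of [2] therefore leaves open whether greedy selection can be improved for the squared exponential kernel in physical space. We show that it essentially cannot.

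### Key Contributions

- **Matching bounds for one fixed kernel.** In $\mathbb R^3$, the fixed-budget guarantee $1-1/e$ is optimal, and the cardinality guarantee $1+\ln\Delta$ is optimal up to an additive $O(\ln\ln\Delta)$ (Theorem 1).
- **Nearly logarithmic hardness in $N$.** The cardinality problem is hard within $\Omega(\log N/\log\log N)$, and NP-hard within $(\log N)^{c}$ for some $c>0$ (Theorem 1).
- **Exact posterior variance.** The barriers remain when the planner may exploit the joint effect of its measurements (Theorem 2).

## II. Related Work

### A. Variance-Constrained Sensing

Suryan and Tokekar [3] and Dutta et al. [4] give constant-factor algorithms for the squared exponential kernel on continuous planar regions. GreedyCover [1] handles arbitrary kernels and finite candidate sets. Its guarantees follow from Nemhauser et al. [5] and Wolsey [6].

### B. Hardness of Coverage

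For unrestricted set systems, Feige [7] proved the thresholds $1-1/e$ and $\ln N$. Dinur and Steurer [8] obtained the latter under $\mathrm P\ne\mathrm{NP}$. Trevisan [9] proved $\ln\Delta-O(\ln\ln\Delta)$ for sets of size at most $\Delta$. Kumar et al. [10] proved $\Omega(\log N/\log\log N)$ for abstract sets that pairwise share at most one element.

### C. Geometric Coverage

Covering points by unit disks with prescribed centers has polynomial-time approximation schemes, both for full coverage [11] and under a budget [12]. Chan and Grant [13] proved APX-hardness for unit balls in $\mathbb R^3$ and for rectangles in the plane. Badanidiyuru et al. [14] showed that greedy selection and local search do not beat $1-1/e$ for halfspaces in $\mathbb R^4$.

Pach and Tardos [15] proved a logarithmic lower bound for $\varepsilon$-nets of rectangle systems, which gives an integrality gap for the covering linear program. We borrow their rectangles defined by digit prefixes, and the idea of finding an uncovered point one digit at a time.

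**Research Gap:** These results give small constant hardness factors or limit particular algorithms. We know of no earlier proof of the $1-1/e$ threshold, or of super-constant hardness, for equal balls in a fixed dimension.

## III. Preliminaries: Gaussian Processes and Projection Games

**GP Model:** We use $k(z,z')=\exp(-\|z-z'\|^2/2\ell^2)$ and independent measurement noise of variance $\sigma_n^2$. After measurements at a sequence $\mathcal P$ of locations,
$$\sigma^2_{\rm post}(v\mid\mathcal P)=1-K_{v\mathcal P}(K_{\mathcal P\mathcal P}+\sigma_n^2I)^{-1}K_{\mathcal Pv}.\tag{1}$$
Additional measurements never increase this quantity.

**Projection Games:** A projection game is a biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. The value is the largest fraction of edges that can be satisfied.

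A 3SAT formula of size $n$ reduces deterministically to a game of value $1$ if it is satisfiable, and of value at most $\delta\le1/2$ otherwise. The reduction takes time polynomial in its output, with either set of parameters below.

- **(R)** The size is $n^{O(\log(1/\delta))}$ and the alphabets have size $(1/\delta)^{O(1)}$. This is the PCP theorem with parallel repetition [16], as used in [7].
- **(MR)** For $\delta\ge n^{-c_0}$, with $c_0>0$ an absolute constant, the graph has size $\mathrm{poly}(n/\delta)$ and the alphabets have size $\exp(\mathrm{poly}(1/\delta))$ [17].

**List Soundness:** Suppose the value is at most $\delta$, and each $u\in U$ has two lists $\Lambda_1(u),\Lambda_2(u)\subseteq\Sigma$ of size at most $L$. Choose a uniform right vertex and two independent uniform edges $e_1,e_2$ at it, with left ends $u_1,u_2$. Then
$$\Pr\big[\pi_{e_1}(\Lambda_1(u_1))\cap\pi_{e_2}(\Lambda_2(u_2))\ne\emptyset\big]\le L^2\delta.\tag{2}$$
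To see this, label each $u$ randomly from $\Lambda_1(u)$. Label each right vertex by projecting a random member of $\Lambda_2(u_2)$ along a random incident edge. Empty lists give arbitrary labels. The expected satisfied fraction is at least the probability in (2) divided by $L^2$.

## IV. Problem: Sensor Placement Under Bounded Uncertainty

The input consists of candidates $\mathcal C=\{c_1,\dots,c_M\}$ and evaluation points $\mathcal V=\{v_1,\dots,v_N\}$ in $\mathbb Q^d$. The target satisfies $\sigma_n^2/(1+\sigma_n^2)<\sigma^2_{\rm tar}<1$.

### A. Coverage Formulation

As in [1], [2], candidate $c_j$ *covers* $v_i$ if $\sigma^2_{\rm post}(v_i\mid c_j)\le\sigma^2_{\rm tar}$. By (1), this is equivalent to
$$\|c_j-v_i\|\le r_*:=\ell\sqrt{-\ln\big((1-\sigma^2_{\rm tar})(1+\sigma_n^2)\big)}.\tag{3}$$
Let $F(S)$ count the points covered by a set $S$ of candidates. The *bounded-uncertainty regime* minimizes $|S|$ subject to $F(S)=N$. The *fixed-budget regime* maximizes $F(S)$ subject to $|S|\le T$.

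GreedyCover achieves $1+\ln\max_jF(\{j\})$ in the first regime and $1-1/e$ in the second.

### B. Exact Formulation

Here $v_i$ counts as covered whenever $\sigma^2_{\rm post}(v_i\mid\mathcal P)\le\sigma^2_{\rm tar}$. Locations may repeat in $\mathcal P$, and the cost is $|\mathcal P|$. The two regimes are defined in the same way.

## V. Reduction Method: Prefix Systems

A *prefix system* of depth $h$ over $q$ symbols consists of points and ranges.

- A point is a pair $(x,y)$ of words of length $h$. Points may repeat.
- A range is a pair of nonempty prefixes. It contains the points whose two words extend them.

In lexicographic coordinates, every range is an axis-parallel rectangle. For a family $\mathcal F$ of ranges or sets, $\mathrm{unc}(\mathcal F)$ denotes the fraction of points or elements that it misses. All proofs are in the Appendix.

### A. From Prefixes to Equal Balls

**Lemma 1 (Cylinder Embedding).** *Given a prefix system with $N$ points and $M$ ranges, one can compute in polynomial time distinct locations $v_i,c_j\in\mathbb Z^3$ and an integer $\rho$ with $M+N\le\rho\le(M+N)(2qN)^{O(h)}$ such that*
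$$\|c_j-v_i\|\le\rho-1\ \text{ if range $j$ contains point $i$},\qquad\|c_j-v_i\|\ge\rho+1\ \text{ otherwise}.$$

The points lie near a cylinder whose radius equals that of the balls. The first word determines the angle, and the second determines the height.

### B. From Set Systems to Prefixes

An arbitrary set system cannot be realized by balls in $\mathbb R^3$, because they have bounded VC dimension. We instead replace each set by many ranges, and show that mixing them gives almost no advantage.

**Lemma 2 (Lifting).** *Fix $f\ge1$ and $\varepsilon\in(0,1)$. Consider a system of $m$ sets in which each element belongs to at most $f$ sets. In polynomial time one can build a prefix system of constant depth over $O(m)$ symbols, with $Z$ ranges for each set, such that:*

1. *The ranges that belong to the sets of any cover contain every point.*
2. *For every family $\mathcal F$ of ranges, there is a random family $X$ of sets with $\mathbb E|X|=|\mathcal F|/Z$ and $\mathrm{unc}(\mathcal F)\ge\mathbb E\,\mathrm{unc}(X)-\varepsilon$.*
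3. *If each set contains at most a fraction $\mu$ of the elements, then each range contains at most a fraction $(\mu+1/m)/Z$ of the points.*

Applying Lemma 2 to Feige's construction [7] gives the following gap.

**Lemma 3 (Coverage Profile).** *For every fixed $\varepsilon\in(0,1/2]$, 3SAT reduces in polynomial time to a prefix system of constant depth and a budget $T$ with these properties:*

1. *$T\le M\le\varepsilon^{-O(1)}T$, and each range contains at most a fraction $2/T$ of the points.*
2. *If the formula is satisfiable, then $T$ ranges cover all points.*
3. *Otherwise, every family $\mathcal F$ satisfies $\mathrm{unc}(\mathcal F)\ge e^{-|\mathcal F|/T}-2\varepsilon$.*

### C. Gaps That Grow with the Instance

The additive error in Lemma 2 is too costly for nearly logarithmic gaps. A second construction avoids it.

**Lemma 4 (Routing).** *Consider a projection game with $|\Sigma|\le2^D$, where $D\ge1$ is an integer. Let $g\ge1$ be an integer and put $W=8gD$. In time $2^{O(W)}$ times a polynomial in the game size, one can build a budget $T$ and a prefix system of depth $2W+1$ over $\max\{2,|U|\}$ symbols, with at most $|U|^216^W$ points, such that:*

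1. *If the game has value $1$, then $T$ ranges cover all points.*
2. *If its value is at most $1/(100g^2)$, then no family of at most $gT/8$ ranges covers all points.*

## VI. Hardness of Approximation

### A. Coverage Formulation

**Theorem 1 (Hardness for a Fixed Kernel).** *Fix $d\ge3$ and any rational $\ell$, $\sigma_n^2$, $\sigma^2_{\rm tar}$ as in Section IV. There are absolute constants $c,C>0$ for which the following hold in the coverage formulation.*

1. **Fixed budget.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances in which $T$ sensors cover all $N$ points from instances in which any $T$ sensors cover at most $(1-1/e+\varepsilon)N$ points.*
2. **Cardinality, in terms of $\Delta$.** *Let $\Delta$ be a sufficiently large constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\ln\Delta-2\ln\ln\Delta-C$ on instances with $\max_jF(\{j\})\le\Delta$.*
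3. **Cardinality, in terms of $N$.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio $c\log N/\log\log N$. Unless $\mathrm P=\mathrm{NP}$, none has ratio $(\log N)^c$.*

The proof uses the kernel only through the radius in (3). It therefore applies to any isotropic kernel whose coverage regions are balls of an efficiently computable positive radius, including the Matérn and rational quadratic kernels. It also yields a purely geometric statement.

**Corollary 1 (Geometric Coverage).** *The three conclusions of Theorem 1 hold for covering points by given axis-parallel rectangles in $\mathbb R^2$, unit balls in $\mathbb R^3$, or halfspaces in $\mathbb R^4$.*

### B. Exact Formulation

**Theorem 2 (Hardness for the Exact Variance).** *Let $d\ge3$ and $\ell=\sigma_n^2=1$, and let $\sigma^2_{\rm tar}$ be a rational input written in binary. Parts 1 and 2 of Theorem 1 hold in the exact formulation. The bound $c\log N/\log\log N$ holds unless NP has deterministic quasi-polynomial-time algorithms.*

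## VII. Key Findings and Conclusion

### A. The Role of Dimension

For $d\le2$, condition (3) describes intervals or equal disks, so both regimes of the coverage formulation have approximation schemes [11], [12].

> With the squared exponential kernel, GreedyCover can be improved to a $(1\pm\varepsilon)$-approximation in the plane. From dimension three on, its guarantees $1-1/e$ and $\ln\Delta$ are the best possible, the latter to leading order.

### B. Remaining Gaps

As a function of $N$ alone, our lower bound falls short of the general-kernel bound $(1-o(1))\ln N$ by a factor $O(\log\log N)$, and it uses a stronger assumption than $\mathrm P\ne\mathrm{NP}$. Part 2 of Theorem 1 uses a randomized reduction.

Our locations are irregular and finely spaced, so the results do not address uniform grids. Theorem 2 uses a target exponentially close to the prior variance. We do not treat travel distance.

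## Appendix: Proofs

If one of our reductions produces a point that lies in no range, the formula is unsatisfiable and the reduction can stop. We therefore assume that all covering instances are feasible.

### A. Proof of Lemma 1

*Points.* Number the distinct first words $1,\dots,\nu$ in lexicographic order, and call these numbers columns. Identify the symbols with $0,\dots,q-1$, and put $\lambda=1/(640q\nu^2)$. Send a point in column $\chi$ with second word $y$ to
$$p=(\cos\theta,\ \sin\theta,\ z),\qquad\theta=\chi/\nu,\qquad z=\sum_{i=1}^hy_i\lambda^i.$$

*Centers.* The first prefix of a range selects an interval $[a,b]$ of columns. If that interval is empty, use the center $(0,0,3)$, whose distance from every point exceeds $2$.

Otherwise let the second prefix be $\omega_1\cdots\omega_j$, and put
$$\theta_0=\frac{a+b}{2\nu},\quad\alpha=\frac{b-a+1}{2\nu},\quad z_0=\sum_{i\le j}\omega_i\lambda^i,\quad s=\frac{\lambda^{2j}}{32},\quad w=\sqrt{2s\cos\alpha-s^2}.$$
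Since $\alpha\le1/2$, the number $w$ is real, and $0<w\le\lambda^j/4$. Use the center $c=(s\cos\theta_0,\ s\sin\theta_0,\ z_0-w)$. With $\zeta=z-z_0$,
$$\|p-c\|^2-1=(\zeta+w)^2+s^2-2s\cos(\theta-\theta_0)=\zeta(\zeta+2w)+2s\big(\cos\alpha-\cos(\theta-\theta_0)\big).\tag{4}$$

*Case 1: $y$ does not extend $\omega$.* If they first differ at position $i\le j$, then
$$|\zeta|\ge\lambda^i-2q\lambda^{i+1}\ge\tfrac34\lambda^j.$$
Hence $(\zeta+w)^2\ge\lambda^{2j}/4=8s$, and (4) is at least $6s$.

*Case 2: $y$ extends $\omega$.* Now $0\le\zeta\le2q\lambda^{j+1}$, so
$$0\le\zeta(\zeta+2w)\le2q\lambda^{2j+1}=\frac{s}{10\nu^2}.$$
If $\chi\in[a,b]$, then $|\theta-\theta_0|\le\alpha-\frac1{2\nu}$. If not, then $\alpha+\frac1{2\nu}\le|\theta-\theta_0|\le1$.

The cosine is decreasing and concave on $[0,1]$. Over any subinterval of length $\frac1{2\nu}$, it therefore drops by at least $1-\cos\frac1{2\nu}\ge\frac1{10\nu^2}$. Thus (4) is at most $-s/(10\nu^2)$ if $\chi\in[a,b]$, and at least $s/(5\nu^2)$ otherwise.

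*Rounding.* We have $s/(10\nu^2)\ge\mu:=\lambda^{2h+1}$. So incident pairs are at distance at most $1-\mu/3$, and all other pairs are at distance at least $1+\mu/3$.

Scale by the integer $\rho=15(M+N)/\mu$. The margin becomes at least $5(M+N)$. Move each location to an integer point within distance $2$, which needs only $O(\log\rho)$ bits of precision. Then shift it along the first axis by at most $M+N-1$ to avoid the locations already placed.

Each location moves by at most $2(M+N)$, so a margin of at least $1$ remains. ∎

### B. Proof of Lemma 2

*Construction.* Identify each element with the set $e\subseteq[m]$ of indices of the sets containing it. Put
$$K=\lceil18f^3/\varepsilon^2\rceil,\qquad q=\lceil3Km/\varepsilon\rceil,\qquad Z=Kq^K,$$
and regard $[m]$ as a subset of $\mathbb Z_q$. Points are pairs $x,y\in\mathbb Z_q^K$, and we call the indices $t\in[K]$ slots.

For $t\in[K]$, $j\in[m]$ and $a\in\mathbb Z_q^K$, set $j$ owns the range
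$$R(t,j,a)=\{(x,y):\ x_{\le t}=a_{\le t},\ \ y_t=a_t+j,\ \ y_{>t}=a_{>t}\}.$$
Reading $y$ backwards makes this a prefix range.

Generate a random point as follows. Choose a uniform element $e$, a uniform injection $\tau:e\to[K]$, and independent uniform $x,y$. Then overwrite $y_{\tau(j)}$ by $x_{\tau(j)}+j$ for every $j\in e$.

List one point for each choice of $e$, a permutation of $[K]$ that determines $\tau$, and the initial $x,y$. This list has polynomial length, and a uniform entry has the distribution just described.

*Parts 1 and 3.* A point generated from $e$ lies in a range of each $j\in e$. This proves part 1.

Given $e$ and $\tau$, the vector $(x_{\le t},y_{>t})$ is uniform. A point can lie in $R(t,j,a)$ only if either $j\in e$ and $\tau(j)=t$, or $t\notin\tau(e)$. These cases contribute at most $(\mu/K)q^{-K}$ and $q^{-K-1}\le1/(mZ)$, respectively. This proves part 3.

*Decoding.* Given $\mathcal F$, let $\phi_{t,j}(a)=1$ if $R(t,j,a)\notin\mathcal F$, and let it be $0$ otherwise. Choose independent uniform $x,y$. For every $j\in[m]$, independently choose a uniform slot $\tau(j)$ and a uniform digit $\xi_j$. Define
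$$X=\{j:\ \phi_{\tau(j),j}(x_{<\tau(j)},\ \xi_j,\ y_{>\tau(j)})=0\}.$$
The argument of $\phi$ is uniform, so $\mathbb E|X|=|\mathcal F|/Z$.

*Hybrid experiments.* Fix $e$. For $J\subseteq e$, choose a uniform injection $\tau:e\to[K]$ and independent uniform $x,y,\xi$. For each $j\in J$, overwrite $y_{\tau(j)}$ by $x_{\tau(j)}+j$, and overwrite $\xi_j$ by $x_{\tau(j)}$. Let
$$p_J=\mathbb E\prod_{j\in e}\phi_{\tau(j),j}(x_{<\tau(j)},\ \xi_j,\ y_{>\tau(j)}).$$

The two extreme experiments describe $X$ and $\mathcal F$. Independent slots are distinct on $e$ except with probability $f^2/K\le\varepsilon/3$. Hence
$$\Pr[e\cap X=\emptyset]\le p_\emptyset+\varepsilon/3.\tag{5}$$
For $J=e$, the point is uncovered if the product is $1$ and no slot $t\notin\tau(e)$ has $y_t-x_t\in[m]$. The latter condition fails with probability at most $Km/q\le\varepsilon/3$. Hence
$$\Pr[\text{the point is uncovered}\mid e]\ge p_e-\varepsilon/3.\tag{6}$$

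*One hybrid step.* We claim that, for $j\in e\setminus J$,
$$|p_{J\cup\{j\}}-p_J|\le\sqrt{2f/K}.\tag{7}$$
We use a standard martingale estimate. Fix $\tau$ on $e\setminus\{j\}$. The $K'\ge K/2$ remaining slots form at most $f$ maximal intervals, and $\tau(j)$ is uniform on these slots.

Consider one such interval $I=\{t_0,\dots,t_1\}$. Condition on all digits outside $I$ and on $\xi_{j'}$ for $j'\ne j$. Their joint law is the same in both experiments and for every value $\tau(j)=t\in I$, and they are independent of the digits in $I$.

The factors whose slots precede $I$ multiply to a function $G(y_I)\in\{0,1\}$. Those whose slots follow $I$ multiply to a function $H(x_I)\in\{0,1\}$. Neither function depends on $t$. For uniform digits, define
$$G_t=\mathbb E[G\mid y_t,\dots,y_{t_1}],\qquad H_t=\mathbb E[H\mid x_{t_0},\dots,x_t].$$
In particular, $G_{t_1+1}$ and $H_{t_0-1}$ are constants. Write $\phi=\phi_{t,j}(x_{<t},x_t,y_{>t})$.

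In experiment $J\cup\{j\}$, the digits $y_{t_0},\dots,y_{t-1}$ occur only in $G$, and $x_{t+1},\dots,x_{t_1}$ occur only in $H$. Averaging over them gives $\mathbb E[G_t\,\phi\,H_t]$, where $y_t=x_t+j$.

In experiment $J$, we can also average over $y_t$ and $x_t$, because the factor of $j$ uses $\xi_j$. Renaming $\xi_j$ as $x_t$ then gives $\mathbb E[G_{t+1}\,\phi\,H_{t-1}]$.

All factors lie in $[0,1]$. Each of $x_I$ and $y_I$ is marginally uniform even when $y_t=x_t+j$. The two expectations therefore differ by at most
$$\|G_t-G_{t+1}\|_2+\|H_t-H_{t-1}\|_2.$$
Martingale increments are orthogonal, and $G$ and $H$ have variance at most $1/4$. By Cauchy–Schwarz, the sum of this bound over $t\in I$ is at most $\sqrt{|I|}$.

Summing over the intervals gives at most $\sqrt{fK'}$. Dividing by $K'$ proves (7).

At most $f$ steps lead from $\emptyset$ to $e$, so $|p_e-p_\emptyset|\le f\sqrt{2f/K}\le\varepsilon/3$. Combine this with (5) and (6), and average over $e$, to obtain part 2. ∎

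### C. Proof of Lemma 3

We first repeat Feige's construction [7], since we need its behavior at every budget. Put $r=\lceil3/\varepsilon\rceil$, and take a game from (R) with $\delta=r^{-7}$.

An element consists of a right vertex, an ordered tuple of incident edges $e_1,\dots,e_r$ with left ends $u_1,\dots,u_r$, and a function $z:\Sigma'\to[r]$. The edges may repeat. For $i\in[r]$, $u\in U$ and $s\in\Sigma$, the set $(i,u,s)$ contains this element if
$$u_i=u\quad\text{and}\quad z(\pi_{e_i}(s))=i.$$

Put $T_0=r|U|$. There are $|\Sigma|T_0$ sets, and each contains a fraction $1/T_0$ of the elements. Each element lies in at most $r|\Sigma|$ sets. For fixed $\varepsilon$, the system has polynomial size.

*Completeness.* Given a satisfying labeling, take $(i,u,s)$ for all $i$ and $u$, with $s$ the label of $u$. If an element's right vertex has label $s'$, then the chosen set with $i=z(s')$ and $u=u_i$ contains it.

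*Soundness.* Let $X$ be a family of $\beta T_0$ sets, and put $\Lambda_i(u)=\{s:(i,u,s)\in X\}$. For a random element, $Y=\sum_i|\Lambda_i(u_i)|$ has mean $r\beta$. If the projected lists are pairwise disjoint, a random $z$ escapes $X$ with probability at least $(1-1/r)^Y$.

Apply (2) after emptying all lists longer than $r^2$. The probability that $Y\le r^2$ and two projected lists meet is at most $r^6\delta=1/r$. When $Y>r^2$, we have $(1-1/r)^Y\le1/r$. Jensen's inequality now gives
$$\mathrm{unc}(X)\ge(1-1/r)^{r\beta}-\frac2r\ge e^{-\beta}\Big(1-\frac{\beta}{r-1}\Big)-\frac2r\ge e^{-\beta}-\frac3r\ge e^{-\beta}-\varepsilon.$$

*Lifting.* Apply Lemma 2 and set $T=ZT_0$. Parts 1 and 2 of the present lemma follow, since $|\Sigma|=\varepsilon^{-O(1)}$. In the unsatisfiable case,
$$\mathrm{unc}(\mathcal F)\ge\mathbb E\,e^{-|X|/T_0}-2\varepsilon\ge e^{-|\mathcal F|/T}-2\varepsilon.\qquad∎$$

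### D. Proof of Lemma 4

*Compressing the labels.* We construct nonempty sets $Q_s\subseteq[W]$ of size at most $D$, one for each $s\in\Sigma$, with this property:

$(*)$ If $S\subseteq[W]$ and $|S|\le gD$, then $Q_s\subseteq S$ for at most $5g$ labels $s$.

This is a disperser-type family. Related compressions are used in hardness proofs such as [18].

Choose the sets one at a time. Let $n(S)$ count those already chosen that lie inside $S$, and consider
$$\Phi=\sum_{|S|\le gD}4^{D\,n(S)}.$$
A set formed from $D$ independent uniform members of $[W]$ lies inside a given $S$ in this sum with probability at most $8^{-D}$. Some choice therefore multiplies $\Phi$ by at most $1+2^{-D}$, and exhaustive search finds it in time $2^{O(W)}$.

At the end, $\Phi\le e\,2^W$. Thus $2D\,n(S)\le W+2$, which implies $(*)$.

*Ranges.* Consider pairs of words
$$x=(a^1,\ u_2,\ b^2),\qquad y=(a^2,\ u_1,\ b^1),$$
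where $a^i,b^i\in\{0,1\}^W$ and $u_1,u_2\in U$. Call level $j\in[W]$ *active on side $i$* if $b^i_j=a^i_{W+1-j}$. Let $A^i$ be the set of these levels.

A range of type $(1,u,j)$ fixes the prefix $a^1_{\le W+1-j}$ of $x$ and the prefix $(a^2,u,b^1_{\le j})$ of $y$, subject to $b^1_j=a^1_{W+1-j}$. Ranges of type $(2,u,j)$ are defined symmetrically. There are $4^W$ ranges of each type.

A pair $(x,y)$ lies in exactly one range of type $(i,u_i,j)$ for each $i$ and each $j\in A^i$. It lies in no other range.

*Points.* Keep $(x,y)$ as a point if there are edges $e_1,e_2$ from $u_1,u_2$ to a common right vertex such that, for all labels $s_1,s_2$,
$$\pi_{e_1}(s_1)=\pi_{e_2}(s_2)\ \Longrightarrow\ Q_{s_1}\cap A^1\ne\emptyset\ \text{ or }\ Q_{s_2}\cap A^2\ne\emptyset.\tag{8}$$
Put $T=2|U|D\,4^W$.

*Completeness.* Given a satisfying labeling, take all ranges of type $(i,u,j)$ with $j\in Q_s$, where $s$ is the label of $u$. There are at most $T$ of them. By (8), they cover every point.

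*Soundness.* Let $|\mathcal F|\le gT/8$, and let $\mathcal F_{i,u}$ consist of its ranges of types $(i,u,\cdot)$. For given $a^1,a^2,u$, we choose $b^1$ one bit at a time.

At step $j$, the data $a^2$, $u$, $a^1_{\le W-j}$ and $b^1_{<j}$ are consistent with exactly two ranges of type $(1,u,j)$. Call the step *blocked* if either of them belongs to $\mathcal F$. Set
$$b^1_j=\begin{cases}1-a^1_{W+1-j}&\text{if the step is blocked},\\ a^1_{W+1-j}&\text{otherwise}.\end{cases}$$
The active levels are exactly the unblocked ones. Hence no side-1 range of $\mathcal F$ contains a pair with these values of $a^1,a^2,u_1=u,b^1$, whatever $u_2$ and $b^2$ may be.

For fixed $a^2$ and $u$, each step is a bijection of $\{0,1\}^W$:
$$(a^1_{\le W+1-j},\ b^1_{<j})\longmapsto(a^1_{\le W-j},\ b^1_{\le j}).$$
Indeed, it either keeps or flips one bit, according to the other $W-1$ bits. For uniform $a^1$, those other bits are therefore uniform at every step.

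Let $S_1(u)$ be the set of blocked levels. Each range of $\mathcal F_{1,u}$ blocks one of the $2^{W-1}$ settings of those bits, at one level and for one value of $a^2$. For uniform $a^1,a^2$, it follows that
$$\mathbb E|S_1(u)|\le2|\mathcal F_{1,u}|/4^W.$$
Define $b^2$ and $S_2(u)$ symmetrically. We can then fix $a^1,a^2$ so that
$$\frac1{|U|}\sum_{u\in U}\big(|S_1(u)|+|S_2(u)|\big)\le\frac{2|\mathcal F|}{|U|\,4^W}\le\frac{gD}2.\tag{9}$$

Put $\Lambda_i(u)=\{s:Q_s\subseteq S_i(u)\}$ if $|S_i(u)|\le gD$, and $\Lambda_i(u)=\emptyset$ otherwise. By $(*)$, these lists have size at most $5g$.

Choose $e_1,e_2$ as in (2), so that $u_1$ and $u_2$ are each uniform. By (9), the probability that $|S_1(u_1)|$ or $|S_2(u_2)|$ exceeds $gD$ is at most $1/2$. By (2), the projected lists meet with probability at most $1/4$.

Fix edges for which neither event occurs. Form $(x,y)$ from $a^1,a^2,u_1,u_2$ and the corresponding words $b^1,b^2$. If $\pi_{e_1}(s_1)=\pi_{e_2}(s_2)$, then $s_i\notin\Lambda_i(u_i)$ for some $i$. This means that $Q_{s_i}$ meets $[W]\setminus S_i(u_i)=A^i$.

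Thus (8) holds and $(x,y)$ is a point. No range of $\mathcal F$ contains it. ∎

### E. Proof of Theorem 1 and Corollary 1

Given a prefix system, apply Lemma 1 and multiply all coordinates by a rational $\kappa$ with $\kappa(\rho-1)<r_*<\kappa(\rho+1)$. Such a $\kappa$ can be computed in time polynomial in $\log\rho$. For $d>3$, append zero coordinates.

By (3), the coverage matrix is exactly the incidence matrix of the prefix system. It remains to prove the three statements for prefix systems.

*Part 1.* Apply Lemma 3 with error parameter at most $\varepsilon/2$, and take $|\mathcal F|\le T$.

*Part 2.* Let $\beta$ be a large integer, and apply Lemma 3 with $\varepsilon=3^{-\beta}/4$. Then $M\le e^{O(\beta)}T$. For an absolute constant $C_1\ge1$, there are consequently at most $e^{C_1\beta^2T}$ families of at most $\beta T$ ranges.

Put $\lambda=\lceil32C_1\beta^2e^\beta\rceil$, and sample $\lambda T$ points independently and uniformly. Delete every sampled point that lies in a range containing more than $4\lambda$ sampled points. Each range now contains at most $4\lambda$ points. If the formula is satisfiable, $T$ ranges still cover all of them.

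Suppose it is unsatisfiable. A fixed family of at most $\beta T$ ranges misses each sample with probability at least $e^{-\beta}/2$. The expected number of misses is at least $16C_1\beta^2T$. By Chernoff's bound, there are more than $T$ misses except with probability $e^{-2C_1\beta^2T}$. With probability at least $0.9$, this holds for all such families at once.

The number $Y$ of samples in one range is binomial with mean at most $2\lambda$. Therefore
$$\mathbb E\big[Y\,\mathbf 1\{Y>4\lambda\}\big]\le4\lambda\,2^{-4\lambda}\,\mathbb E\,2^Y\le4\lambda\,2^{-4\lambda}e^{2\lambda}\le4\lambda\,2^{-\lambda}.$$
For large $\beta$, the expected number of deletions is at most $4\lambda2^{-\lambda}M\le T/10$. So with probability at least $0.9$, at most $T$ points are deleted.

With probability at least $0.8$, no $\beta T$ ranges cover the remaining points. A $\beta$-approximation would thus place 3SAT in BPP.

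Given a large $\Delta$, take $\beta=\lfloor\ln\Delta-2\ln\ln\Delta-\ln(256C_1)\rfloor$. This ensures $4\lambda\le\Delta$.

*Part 3.* Apply Lemma 4 with $\delta=1/(100g^2)$. We may repeat points so that $N=|U|^216^W$.

Using (R) with $g=\lceil\log n\rceil$ gives $D=O(\log g)$ and $\log N=O(g\log g)$. The reduction takes time $n^{O(\log\log n)}$, and its gap is $g/8=\Omega(\log N/\log\log N)$.

Using (MR) gives $D\le g^{C_2}$ for an absolute constant $C_2$ and all large $g$. Take $g=\lfloor(\log n)^{1/(C_2+1)}\rfloor$. Then $W=O(\log n)$, so the reduction is polynomial. Its gap exceeds $(\log N)^c$ for a sufficiently small $c>0$.

*Corollary 1.* Prefix ranges are rectangles, and repeated points can be separated by a small perturbation. Lemma 1 gives unit balls after division by $\rho$. The map $p\mapsto(p,\|p\|^2)$ turns balls in $\mathbb R^3$ into halfspaces in $\mathbb R^4$. ∎

### F. Proof of Theorem 2

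Use the integer locations of Lemma 1 without rescaling. Choose an integer $\eta$ within $1$ of $\rho^2/\ln2$, and set $\sigma^2_{\rm tar}=1-2^{-\eta}$. The required variance reduction satisfies
$$\tfrac12e^{-\rho^2}\le2^{-\eta}\le2e^{-\rho^2}.$$

Consider a point $v$ and a sequence $\mathcal P$ with $|\mathcal P|\le M$. If some waypoint's range contains $v$, that measurement alone reduces the variance by at least
$$\tfrac12e^{-(\rho-1)^2}\ge2e^{-\rho^2}.$$
If no waypoint's range contains $v$, then $K_{\mathcal P\mathcal P}+I\succeq I$ and (1) bound the total reduction by
$$\|K_{\mathcal Pv}\|^2\le Me^{-(\rho+1)^2}<\tfrac12e^{-\rho^2},$$
where we used $M\le\rho$.

For such sequences, the exact constraint at $v$ therefore holds precisely when $v$ is covered in the prefix system. Longer sequences are irrelevant: the fixed budget is at most $M$, and measuring every candidate once is feasible.

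The target has $O(\rho^2)$ bits. In parts 1 and 2 of Theorem 1, the depth is constant, so $\rho$ is polynomial. In the reduction from (R) in part 3, the depth is $O(\log N)$. There $\rho=2^{O(\log^2N)}$, and the whole reduction takes quasi-polynomial time. ∎
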